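# Mean error bounds for the sensitivity of the Pascoletti–Serafini scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder's adaptive method in multiobjective optimization predicts the slope of the minimal value of the Pascoletti–Serafini problem from a Lagrange multiplier. The underlying sensitivity theorem requires Robinson's constraint qualification, a positive definite reduced Hessian, and unique, Lipschitz stable multipliers. For problems with a compact feasible set we keep only the constraint qualification at the minimal solutions. We bound the mean error of the predicted slope along any segment of parameters, for steps of order $\delta$ and for every choice of solutions and multipliers.

Let the reduced Hessians have at most $d$ nonpositive eigenvalues. For $C^2$ data and arbitrary closed convex cones the mean error is $O(\delta)$ if $d=0$, $O(\delta^{1/3})$ if $d=1$, and $o(1)$ if $d=2$. For $d=3$ it need not tend to zero. For $C^k$ data, $k\ge3$, with semialgebraic cones and ground set, it is $O(\delta^{(k-d)/(k+d)})$ if $d<k$. If such a problem has $n<k$ variables, it is $O(\delta^{1-n/k}\log^2(1/\delta))$ without any condition on the Hessian. The exponents $1/3$ and $1-n/k$ are best possible.

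**Key words.** multiobjective optimization, scalarization, sensitivity, nonunique multipliers, Morse–Sard theorem

**AMS subject classifications.** 90C29, 90C31, 49J52

## 1. Introduction

A decision maker is best served by an approximation of the efficient set whose points are evenly spaced. Eichfelder [8] generates such points with the scalarization of Pascoletti and Serafini [12]. After each scalar problem has been solved, its Lagrange multiplier is read as the derivative of the minimal value function and determines the next parameter.

This step rests on the main theorem of that paper [8, Theorem 4.2], which builds on work of Alt [1]. The theorem concerns an equality constrained variant of the scalar problem and has three hypotheses: Robinson's constraint qualification, positive definiteness of the Hessian of the Lagrangian on a subspace, and uniqueness and Lipschitz stability of certain multipliers. It yields a differentiable local minimal value function and Lipschitz continuous solutions and multipliers. The slope predicted for a step of length $\delta$ then has error $O(\delta)$.

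Lipschitz stability of this kind has since been characterized in great generality by Benko and Rockafellar [4] and by Gfrerer and Outrata [10]. It entails local uniqueness of solutions and multipliers, so it fails already at a corner of the efficient curve. The guarantees of Jiang, Huang, and Chen [11] for even sampling by weighted sums also use strong hypotheses, including hidden strong convexity and a fixed, linearly independent set of active constraints.

Under a constraint qualification alone, classical estimates enclose the Dini derivatives of the value between extreme multipliers [6, 9]. They do not say that the multiplier returned by a solver is informative. The closest result in this direction is due to Bolte, Pauwels, and Traoré [5]. If the functions and the cone are definable in an o-minimal structure, they show that every multiplier gives the correct derivative at almost every point of a curve of parameters.

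We prove quantitative estimates for finite steps without definability of the functions. We drop the hypothesis on the multipliers, and we replace the second-order condition by a count $d$ of the directions in which it fails. We assume a compact feasible set and the constraint qualification at the minimal solutions. For steps of order $\delta$, the mean error of the predicted slopes is then as follows.

| Functions | Cones and ground set | Hessian | Mean error |
|---|---|---|---|
| $C^2$ | closed convex | $d=0$ | $O(\delta)$ |
| $C^2$ | closed convex | $d=1$ | $O(\delta^{1/3})$ |
| $C^2$ | closed convex | $d=2$ | $o(1)$ |
| $C^k$, $k\ge3$ | also semialgebraic | $d<k$ | $O(\delta^{(k-d)/(k+d)})$ |
| $C^k$, $k\ge3$ | also semialgebraic | $d=k$ | $o(1)$ |
| $C^k$, $k\ge3$, $k>n$ | also semialgebraic | arbitrary | $O(\delta^{1-n/k}\log^2(1/\delta))$ |

The exponents $1/3$ and $1-n/k$ cannot be increased. For $d=k$ no power rate holds in general, and for $d>k$ the mean error need not tend to zero.

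The estimates hold for every choice of grid, minimal solutions, and multipliers. They cover the cone constrained problem that is actually solved in [8], as well as its equality constrained variant. They are estimates in the mean, because the pointwise conclusions of [8] are false in this generality. The case $d=0$ is close to the known hidden convexity under strong second-order conditions [14]. To our knowledge the rates for $d\ge1$ are new.

Several tools come from Morse–Sard theory, whose uses in optimization include [2]. Replacing smooth functions by Taylor polynomials and counting semialgebraic pieces is Yomdin's method [17, 18]. The argument for $d=2$ is of the kind used by Bates [3], and one example adapts Whitney's construction [16].

Section 2 fixes the setting. Section 3 introduces the number $d$ and three auxiliary results. The main theorem is proved in section 4 and applied to the parameter control in section 5. Section 6 contains the examples on sharpness, and section 7 lists what remains open.

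## 2. Basic notations and concepts

All norms are Euclidean. The following assumption holds throughout.

*Assumption 1.* The cones $K\subset\mathbb R^m$ and $C\subset\mathbb R^{m_1}$ are closed and convex. The ground set $S$ is closed, convex, and contained in an open set $\hat S\subset\mathbb R^n$. The functions $f\colon\hat S\to\mathbb R^m$, $g\colon\hat S\to\mathbb R^{m_1}$, and $h\colon\hat S\to\mathbb R^{m_2}$ are of class $C^2$. The set $\Omega=\{x\in S\mid g(x)\in C,\ h(x)=0\}$ is compact.

For a parameter $p=(a,r)\in\mathbb R^m\times\mathbb R^m$, the Pascoletti–Serafini problem is

$$\min t\quad\text{subject to}\quad a+tr-f(x)\in K,\quad x\in\Omega,\quad t\in\mathbb R.\tag{SP($p$)}$$

Its minimal value is denoted by $\tau(p)$. The choice $K=\{0\}$ gives the problem of [8, Theorem 4.2]. Minimal solutions are global unless stated otherwise.

We write the constraints as $G(p,t,x)\in D$, where

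$$F(x)=(-f(x),g(x),h(x),x),\qquad G(p,t,x)=F(x)+(a+tr,0,0,0),$$

and $D=K\times C\times\{0\}\times S$. Define the closed set

$$\mathcal N=\{(u,\lambda)\mid u\in D,\ \lambda^\top(u'-u)\ge0\text{ for all }u'\in D\}.$$

A vector $\lambda=(\mu,\nu,\xi,\zeta)$ is a *Lagrange multiplier* to $(t,x)$ if

$$(G(p,t,x),\lambda)\in\mathcal N,\qquad\nabla F(x)^\top\lambda=0,\qquad\mu^\top r=1.\tag{2.1}$$

We then call $(p,t,x,\lambda)$ a *KKT tuple*. It is a *solution tuple* if $(t,x)$ is also a minimal solution of SP$(p)$.

A feasible point is *regular* if (2.1), with $\mu^\top r=0$ in place of $\mu^\top r=1$, has only the solution $\lambda=0$. This is the dual form of Robinson's constraint qualification. For $K=\{0\}$ it is condition (i) of [8, Theorem 4.2].

Let $P$ be the set of all $p=(a,r)$ with $r\notin-K$ for which SP$(p)$ is feasible and all minimal solutions are regular. The next lemma collects standard facts.

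**Lemma 2.1.**

(a) *If $(\bar t,\bar x)$ is a regular feasible point of* SP$(\bar p)$*, there is a constant $c$ such that, for all $(p,t,x)$ near $(\bar p,\bar t,\bar x)$,*

$$\tau(p)\le t+c\operatorname{dist}(G(p,t,x),D).\tag{2.2}$$

(b) *The set $P$ is open and $\tau$ is locally Lipschitz on $P$. For $p\in P$, minimal solutions exist and each has a multiplier. The solution tuples over a compact subset of $P$ form a compact set.*

*Proof.* Robinson's stability theorem ([13], [6, Theorem 2.87]) bounds the distance from $(t,x)$ to the feasible set of SP$(p)$ by $c\operatorname{dist}(G(p,t,x),D)$. This gives (a).

Let $\bar p=(\bar a,\bar r)\in P$. Since $\Omega$ is compact and $\bar r\notin-K$, the feasible values of $t$ are bounded below uniformly for $p$ near $\bar p$. Together with (a), this shows that minimal solutions exist near $\bar p$ and stay bounded. It also shows that, as $p\to\bar p$, they accumulate only at minimal solutions of SP$(\bar p)$.

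Regularity is an open condition because $\mathcal N$ is closed. Hence $P$ is open. Applying (2.2) near the compact set of minimal solutions of SP$(\bar p)$ gives $\tau(p')\le\tau(p)+c\|p'-p\|$ for $p,p'$ near $\bar p$.

Regular minimal solutions have multipliers [6, Theorem 3.9]. An unbounded sequence of multipliers would, after normalization, contradict regularity. Compactness follows. ∎

## 3. The defect and auxiliary results

For $(u,\lambda)\in\mathcal N$ consider the span of all $u'-u$ with $(u',\lambda')\in\mathcal N$ within distance $\varepsilon$ of $(u,\lambda)$. These subspaces are nested, so they are constant for small $\varepsilon>0$. We denote this subspace by $E(u,\lambda)$.

**Definition 3.1.** For a KKT tuple $(p,t,x,\lambda)$ put

$$W=-\nabla^2(\lambda^\top F)(x),\qquad L=\{z\in\mathbb R^n\mid\nabla F(x)z\in E(G(p,t,x),\lambda)\}.$$

The *defect* of the tuple is the number of nonpositive eigenvalues of the quadratic form $W$ restricted to $L$.

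The matrix $W$ is the Hessian of the Lagrangian with respect to $x$, and the defect never exceeds $n$. If $K=\{0\}$, or if $\mu$ lies in the interior of the dual cone of $K$, then

$$L\subset\ker\nabla f(x)\cap\ker\nabla h(x).\tag{3.1}$$

Thus the second-order condition [8, (4.1)] implies defect zero. For the natural orderings and $S=\mathbb R^n$, defect zero is the usual strong second-order sufficient condition.

**Lemma 3.2.** *Let a KKT tuple have defect at most $d$. Then there are an open ball $U$ about it, a linear map $Z\colon\mathbb R^n\to\mathbb R^d$, and constants $\gamma,c>0$ with the following properties. All KKT tuples in $U$ have defect at most $d$. Any two of them satisfy, with $y_i=a_i+t_ir_i$,*

$$\mu_1^\top(y_2-y_1)\ge\gamma\|x_2-x_1\|^2-c\big(\|Z(x_2-x_1)\|^2+\|y_2-y_1\|^2\big).\tag{3.2}$$

*Proof.* Let $\bar x,W,L,E$ belong to the given tuple, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Choose $Z$ such that $W$ is positive definite on $L\cap\ker Z=\ker(\Pi\nabla F(\bar x))\cap\ker Z$. By Finsler's lemma there are $\gamma,c_0>0$ with

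$$\tfrac12z^\top Wz+c_0\|Zz\|^2+c_0\|\Pi\nabla F(\bar x)z\|^2\ge3\gamma\|z\|^2\quad\text{for all }z.\tag{3.3}$$

For nearby KKT tuples the subspace $E$ can only shrink, and the form in (3.3) stays positive definite when their Hessian and Jacobian are inserted. Hence their defect is at most $d$.

Put $\Delta x=x_2-x_1$, $\Delta y=y_2-y_1$, and $u_i=G(p_i,t_i,x_i)$. If $U$ is small, then $\Pi(u_2-u_1)=0$. A first-order expansion of $F$ therefore gives

$$c_0\|\Pi\nabla F(\bar x)\Delta x\|^2\le2c_0\|\Delta y\|^2+\gamma\|\Delta x\|^2.$$

Moreover $\lambda_1^\top(u_2-u_1)\ge0$ and $\nabla F(x_1)^\top\lambda_1=0$. For small $U$, Taylor's formula yields

$$\mu_1^\top\Delta y\ge-\lambda_1^\top(F(x_2)-F(x_1))\ge\tfrac12\Delta x^\top W\Delta x-\gamma\|\Delta x\|^2.$$

These two estimates and (3.3) imply (3.2). ∎

For higher smoothness we use cylindrical cell decomposition, the monotonicity theorem, and uniform finiteness [7, Chapters 3 and 7]. The last two give the following fact.

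**(SA)** *In a semialgebraic family of real functions of one variable, the domain of each member splits into a uniformly bounded number of points and open intervals. On each interval the member is $C^1$, monotone, and of constant sign.*

Differences, derivatives, and restrictions to line segments of members of semialgebraic families again form semialgebraic families.

**Lemma 3.3.** *Let a semialgebraic family of subsets of $\mathbb R^l$, $l\ge2$, be given, with points written as $(s,q,\dots)$. Every bounded member is a union of a uniformly bounded number of cells. Each cell either lies in a hyperplane $s=\mathrm{const}$ or is the image of a continuous map*

$$\Gamma(s,\vartheta)=\big(s,\ (1-\vartheta_1)q^-(s)+\vartheta_1q^+(s),\ \dots\big),\qquad s\in I,\quad\vartheta\in(0,1)^{l-1}.$$

*Here $I$ is an open interval and $q^-\le q^+$ are continuous. The maps $\Gamma$ and $q^\pm$ belong to finitely many semialgebraic families that depend only on the given family.*

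*Proof.* Take a cylindrical decomposition of the total set, with the parameters of the family as first coordinates, and pass to the fibers. A bounded cell over an interval $I$ is built one coordinate at a time. Each new coordinate either is a continuous semialgebraic function of the previous ones or ranges between two such functions. In the second case let $\vartheta_i$ be its relative position between them. In the first case let $\vartheta_i$ be a dummy variable. ∎

The last lemma handles the borderline case for $C^2$ data.

**Lemma 3.4.** *Let $X\subset\mathbb R$, and let $z\colon X\to\mathbb R^2$ be bounded with $|s-s'|\le c\|z(s)-z(s')\|^2$ for all $s,s'\in X$. Then $X$ is a Lebesgue null set.*

*Proof.* The inverse of $z$ extends to a function $\psi$ on the compact set $Y=\overline{z(X)}$ with $|\psi(y)-\psi(y')|\le c\|y-y'\|^2$. We show that $\psi(Y)\supset X$ is null.

Fix $l\in\mathbb N$. Consider the $O(\varepsilon^{-2})$ grid squares of side $\varepsilon$ that meet $Y$, and divide each into $l^2$ equal subsquares.

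Suppose all subsquares of a square meet $Y$. Then any two points of $Y$ in that square are joined by a chain in $Y$ with at most $2l$ steps of length at most $3\varepsilon/l$. So $\psi$ varies there by at most $18c\varepsilon^2/l$. These squares contribute $O(1/l)$ to the measure of $\psi(Y)$.

Every other square contains a subsquare lying in $\{y\mid0<\operatorname{dist}(y,Y)\le2\varepsilon\}$. The area of this set tends to zero. Hence there are $o(\varepsilon^{-2})$ such squares, and each contributes at most $2c\varepsilon^2$. Let $\varepsilon\to0$ and then $l\to\infty$. ∎

## 4. Sensitivity results

*Assumption 2.* Either $k=2$, or $k\ge3$ is an integer, $f,g,h$ are of class $C^k$, and $K,C,S$ are semialgebraic.

For $k=2$ this adds nothing to Assumption 1. For $k\ge3$ it admits polyhedral, second-order, and semidefinite cones. The functions need not be semialgebraic.

Let $P_0\subset P$ be compact. Consider a segment $p(s)=(a(s),r(s))=p^0+s(v,w)$, $s\in[0,1]$, in $P_0$, and put $\varphi(s)=\tau(p(s))$. Take a grid

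$$0\le s_0<\dots<s_N\le1,\qquad s_{j+1}-s_j\ge\delta,\qquad0<\delta\le\tfrac12.$$

At each grid point choose an arbitrary solution tuple $(p(s_j),t_j,x_j,\lambda_j)$. The predicted slope and the true slope are

$$\sigma_j=-\mu_j^\top(v+t_jw),\qquad\beta_j=\frac{\varphi(s_{j+1})-\varphi(s_j)}{s_{j+1}-s_j}.$$

The total error of the forward and backward predictions is

$$V=\sum_{j=0}^{N-1}\big(|\beta_j-\sigma_j|+|\sigma_{j+1}-\beta_j|\big).$$

If $N$ is of order $1/\delta$, the mean error is of order $\delta V$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $P_0\subset P$ be compact. Suppose all solution tuples over $P_0$ have defect at most $d$, which is always true for $d=n$.*

(a) *There is a constant $c$, independent of the segment, the grid, and the chosen tuples, such that*

$$\delta V\le c\,\delta^{(k-d)/(k+d)}.$$

(b) *If $d=k$, then on each fixed segment $\delta V\to0$ as $\delta\to0$, uniformly over the grids and the chosen tuples.*

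(c) *Let $k\ge3$, $n'=\min\{n,d+1\}<k$, and $M\ge1$. There is a constant $c$ as in* (a)*, now depending also on $M$, such that all grids with steps in $[\delta,M\delta]$ satisfy*

$$\delta V\le c\,\delta^{1-n'/k}\log^2(1/\delta).$$

*Proof.* Constants are independent of the segment, the grid, the tuples, and the small number $\varepsilon>0$ used below. By Lemma 2.1 the numbers $\sigma_j$ and $\beta_j$ are bounded. In particular $\delta V\le c$, so we may assume that $\delta$ is small. Put

$$b_j=(\beta_j-\sigma_j)_++(\sigma_j-\beta_{j-1})_+,$$

omitting undefined terms. The sequence $\sigma_0,\beta_0,\sigma_1,\dots,\sigma_N$ has total variation $V$ and upward variation $\sum b_j$. Hence

$$V=2\sum_jb_j-(\sigma_N-\sigma_0)\le2\sum_jb_j+c.\tag{4.1}$$

*Step 1: comparison of two solutions.* Cover the compact set of solution tuples over $P_0$ by finitely many balls $U$ as in Lemma 3.2. Take them so small that on each ball (2.2) holds and $G$ has bounded second derivatives.

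For two solution tuples at $s$ and $s'$, the points $y=a(s)+tr(s)$ and $y'=a(s')+t'r(s')$ satisfy

$$y'-y=(s'-s)(v+tw)+(t'-t)r(s)+(t'-t)(s'-s)w.$$

Moreover $|t'-t|\le c|s'-s|$. Let both tuples lie in one ball, and let $\sigma$ be the predicted slope of the first. Then (3.2) and $\mu^\top r(s)=1$ give

$$\varphi(s')-\varphi(s)-\sigma(s'-s)\ge\gamma\|x'-x\|^2-c_1\big(\|Z(x'-x)\|^2+|s'-s|^2\big).\tag{4.2}$$

Assign each index $j$ to one ball containing its tuple. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$, using a single set if $d=0$. Two indices belong to the same *class* if they have the same ball and their points $Zx_j$ lie in the same cube. There are at most $c\varepsilon^{-d}$ classes.

Let $\kappa=2c_1+2\gamma$ and $q_j=\sigma_j+\kappa s_j$. For $j<i$ in one class, write $\Delta s=s_i-s_j$, and define $\Delta x$ and $\Delta\varphi$ in the same way. Put

$$R_{j,i}=q_i-q_j+\kappa\varepsilon^2/\Delta s.$$

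Applying (4.2) in both directions and adding gives

$$2\gamma\big(\|\Delta x\|^2+(\Delta s)^2\big)\le R_{j,i}\,\Delta s.\tag{4.3}$$

In particular $R_{j,i}\ge0$. Taken separately, the two inequalities give

$$\sigma_i-R_{j,i}\le\Delta\varphi/\Delta s\le\sigma_j+R_{j,i}.$$

Now form the convex combination of $(p(s_j),t_j,x_j)$ and $(p(s_i),t_i,x_i)$ with weights $1-\vartheta$ and $\vartheta$. Since $D$ is convex, the value of $G$ at this point has distance at most $c\vartheta(1-\vartheta)(\|\Delta x\|^2+(\Delta s)^2)$ from $D$. By (2.2) and (4.3),

$$\varphi(s_j+\vartheta\Delta s)\le\varphi(s_j)+\vartheta\Delta\varphi+c\,\vartheta(1-\vartheta)R_{j,i}\,\Delta s.$$

Evaluating this at $s_{j+1}$ and at $s_{i-1}$ yields

$$\beta_j-\sigma_j\le cR_{j,i},\qquad\sigma_i-\beta_{i-1}\le cR_{j,i}.\tag{4.4}$$

We claim that every class $\mathcal C$ satisfies

$$\sum_{j\in\mathcal C}b_j\le c+c\,|\mathcal C|\,\chi(\varepsilon)\,\varepsilon^k/\delta,\tag{4.5}$$

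where $\chi=1$ if $k=2$, and $\chi(\varepsilon)\to0$ as $\varepsilon\to0$ if $k\ge3$.

*Step 2: proof of (4.5) for $k=2$.* Apply (4.4) to consecutive members of the class. The differences of the bounded numbers $q_j$ telescope, and each term $\varepsilon^2/\Delta s$ is at most $\varepsilon^2/\delta$. The two terms not covered, one at each end of the class, are bounded.

*Step 3: blocks.* Let $k\ge3$ and fix a class. Let $i_0$ be its first index. Given $i_l$, let $i_{l+1}$ be the first later index $i$ of the class with

$$(q_i-q_{i_l})(s_i-s_{i_l})\ge\varepsilon^2,$$

if there is one. The $l$th *block* consists of the indices of the class from $i_l$ up to, but not including, $i_{l+1}$. The last block contains all remaining indices. By (4.3), $\|x_j-x_{i_l}\|\le c_2\varepsilon$ throughout block $l$.

The numbers $\rho_l=q_{i_{l+1}}-q_{i_l}$ satisfy

$$\rho_l\ge\varepsilon^2/(s_{i_{l+1}}-s_{i_l}),\qquad\sum_l\rho_l\le c.\tag{4.6}$$

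If $i_{l-1}$ and $i_{l+2}$ exist, define

$$J_l=[\,q_{i_{l-1}}-\kappa\rho_{l-1},\ q_{i_{l+2}}+\kappa\rho_{l+1}\,].$$

For $j$ in block $l$, (4.6) gives

$$0\le R_{i_{l-1},j}\le q_j-\min J_l,\qquad0\le R_{j,i_{l+2}}\le\max J_l-q_j.$$

For the at most three other blocks, let $J_l$ be a fixed compact interval of length at least one containing all possible values $q_j$. With (4.4) we obtain

$$q_j\in J_l\ \text{ and }\ b_j\le c|J_l|\quad\text{in block }l,\qquad\sum_l|J_l|\le c.\tag{4.7}$$

*Step 4: proof of (4.5) for $k\ge3$.* Fix a block, with ball $U$, and let $T$ be the Taylor polynomial of $F$ of degree $k$ at $x_{i_l}$. The $k$th derivative of $F$ is uniformly continuous near $\Omega$. Hence there is $\chi=\chi(\varepsilon)\to0$ such that

$$\|F(x)-T(x)\|\le\chi\varepsilon^k,\qquad\|(\nabla F(x)-\nabla T(x))^\top\lambda\|\le\chi\varepsilon^{k-1}$$

for $\|x-x_{i_l}\|\le c_2\varepsilon$ and all $\lambda$ occurring in $U$.

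Let $\Sigma$ be the set of all $(s,q,t,x,e,\lambda)$ satisfying

$$\begin{gathered}
s\in[0,1],\qquad q\in J_l,\qquad(p(s),t,x,\lambda)\in U,\qquad\|x-x_{i_l}\|\le c_2\varepsilon,\\
\|e\|\le\chi\varepsilon^k,\qquad\|\nabla T(x)^\top\lambda\|\le\chi\varepsilon^{k-1},\\
\mu^\top r(s)=1,\qquad q=\kappa s-\mu^\top(v+tw),\\
(u,\lambda)\in\mathcal N\quad\text{for}\quad u=T(x)+e+(a(s)+tr(s),0,0,0).
\end{gathered}$$

Each index $j$ of the block gives a point of $\Sigma$, with $e=F(x_j)-T(x_j)$. The set $\mathcal N$ is semialgebraic by the Tarski–Seidenberg theorem. Regard the coefficients of $T$ and all numerical data in this definition as parameters. Then $\Sigma$ is a bounded member of one fixed semialgebraic family. Decompose it by Lemma 3.3, and assign each index to a cell containing its point.

Consider a curve obtained by restricting a map $\Gamma$ to a line segment. By (SA), its coordinates are piecewise $C^1$ and monotone with boundedly many pieces. They are therefore absolutely continuous. The total variation of $x$ is at most $c\varepsilon$, and that of $e$ is at most $c\chi\varepsilon^k$.

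The curve $u$ stays in $D$, and at each time it minimizes the current linear form $\lambda^\top(\cdot)$ over $D$. So $\lambda^\top\dot u=0$ wherever $\dot u$ exists; compare [5, Lemma 4.8]. Written out, this is

$$\dot t=(q-\kappa s)\dot s-\lambda^\top\nabla T(x)\dot x-\lambda^\top\dot e.$$

Consequently the increment $\Delta t$ along any such curve satisfies

$$\Big|\Delta t-\int(q-\kappa s)\,ds\Big|\le c\chi\varepsilon^k.\tag{4.8}$$

On $\Sigma$ we also have $\operatorname{dist}(G(p(s),t,x),D)\le2\chi\varepsilon^k$. Thus (2.2) gives

$$\varphi(s)\le t+c\chi\varepsilon^k\quad\text{on }\Sigma.\tag{4.9}$$

Let $j$ be neither the first nor the last index of its cell. Then $I_j=[s_{j-1},s_{j+1}]$ lies in the interval $I$ of the cell. Follow the curve $\Gamma(\cdot,\vartheta)$ through the point of $j$, and let $q(\cdot)$ be its second coordinate. Since $t_j=\varphi(s_j)$, (4.8) and (4.9) yield

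$$\varphi(s_{j\pm1})\le\varphi(s_j)+\int_{s_j}^{s_{j\pm1}}(q(s)-\kappa s)\,ds+c\chi\varepsilon^k.$$

Here $q(s_j)-\kappa s_j=\sigma_j$, and $-\kappa s$ is decreasing. Therefore

$$b_j\le\operatorname{Var}(q^-;I_j)+\operatorname{Var}(q^+;I_j)+c\chi\varepsilon^k/\delta.$$

The functions $q^\pm$ take values in $J_l$, so by (SA) their total variations are at most $c|J_l|$. Each grid step lies in at most two intervals $I_j$. The first and last index of each cell are covered by (4.7), and the number of cells is bounded. Hence the sum of $b_j$ over the block is at most $c|J_l|$ plus $c\chi\varepsilon^k/\delta$ per index. Summing over the blocks with (4.7) proves (4.5).

*Step 5: proof of (a) and (b).* Since $N+1\le2/\delta$, (4.1) and (4.5) imply

$$\delta V\le c\big(\delta\varepsilon^{-d}+\chi(\varepsilon)\varepsilon^k/\delta\big).$$

The choice $\varepsilon=\delta^{2/(k+d)}$ proves (a). If $d=k\ge3$, the choice $\varepsilon^k=A\delta$ gives $\delta V\le c/A+cA\chi(\varepsilon)$. Letting $\delta\to0$ and then $A\to\infty$ proves (b) in this case.

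Now let $d=k=2$. Let $X$ be the set of $s\in(0,1)$ at which $\varphi$ is differentiable and some solution tuple has a predicted slope $\sigma\ne\varphi'(s)$. Choose such a tuple for each $s\in X$.

If $\sigma>\varphi'(s)$, there is $l\in\mathbb N$ with

$$\varphi(s')-\varphi(s)-\sigma(s'-s)\le-(s'-s)/l\quad\text{for }0<s'-s<1/l.$$

Take two such points $s<s'$ with the same $l$, the same ball $U$, and $s'-s<\min\{1/l,1/(2c_1l)\}$. Then (4.2) gives $s'-s\le2c_1l\|Z(x'-x)\|^2$. Points with $\sigma<\varphi'(s)$ are treated in the same way with left differences. Thus $X$ is a countable union of sets as in Lemma 3.4, and it is null.

Take any sequence of grids and tuples with $\delta\to0$. There are at most $\delta^{-1/2}$ steps longer than $\sqrt\delta$, and they contribute $O(\sqrt\delta)$ to $\delta V$. The other steps contribute at most

$$\sum_j\int_{s_j}^{s_{j+1}}\big(|\varphi'(s)-\sigma_j|+|\varphi'(s)-\sigma_{j+1}|\big)\,ds,$$

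where the sum runs over these steps. At almost every $s$ all predicted slopes equal $\varphi'(s)$. By compactness of the set of solution tuples, the integrand tends to zero at such $s$. Dominated convergence proves (b).

*Step 6: models at several scales.* For (c), let $\eta$ run through $1,\frac12,\frac14,\dots$ down to the value $\eta_*\in(\delta/2,\delta]$, and put $\varepsilon^k=\eta\delta$.

The indices can be split into at most $c\varepsilon^{-n'}$ groups such that, in each group, the tuples lie in one ball $U$ and the points $x_j$ lie within $c_2\varepsilon$ of one of them. For $n'=n$, use a grid in $\mathbb R^n$. For $n'=d+1$, use the blocks: by (4.6) and the Cauchy–Schwarz inequality, a class has at most $c/\varepsilon$ blocks.

For each group form $\Sigma$ as in Step 4, now with $\kappa=0$ and with a fixed interval containing all $\sigma_j$ in place of $J_l$. The proofs of (4.8) and (4.9) are unchanged.

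Given a cell over an interval $I$, consider its central curve $\vartheta=(\frac12,\dots,\frac12)$. Let $\Phi$ be a primitive of $(q^-+q^+)/2$ that agrees with the $t$-coordinate of this curve at one point. Apply (4.8) first along the central curve and then along a segment with constant $s$. This gives $|t-\Phi(s)|\le c\eta\delta$ on the whole cell. Hence

$$\varphi\le\Phi+c\eta\delta\ \text{ on }I,\qquad|\varphi(s_j)-\Phi(s_j)|\le c\eta\delta\ \text{ for the indices of the cell}.\tag{4.10}$$

By (SA), cut $I$ into boundedly many points and open intervals such that, on each interval, $q^+-q^-$ is monotone and $\Phi''$ is continuous, monotone, and of constant sign. We call the resulting parts of the cell, together with their functions $\Phi$, *pieces*. A cell in a hyperplane $s=\mathrm{const}$ counts as a one-point piece with $\Phi=\varphi$. Every index belongs to one piece, and there are at most $N_\eta=c(\eta\delta)^{-n'/k}$ pieces.

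*Step 7: variation of the true slopes.* We show that

$$V_\beta:=\sum_j|\beta_j-\beta_{j-1}|\le c\,\delta^{-n'/k}\log(1/\delta).\tag{4.11}$$

Let $\varphi_j^\eta$ be the least value $\Phi(s_j)$ among the pieces of level $\eta$ defined at $s_j$. Label $j$ by a minimizing piece, breaking ties by a fixed order. By (4.10), the difference quotients $\beta^\eta_j$ of the values $\varphi^\eta_j$ satisfy $|\beta^\eta_j-\beta_j|\le c\eta$.

For two pieces of any levels, (SA) applies to $\Phi_1'-\Phi_2'$. Hence $\Phi_1-\Phi_2$ has boundedly many intervals of monotonicity on their common domain. So two labels can alternate only boundedly often.

We use the following bound for Davenport–Schinzel sequences [15, Chapter 3]. A sequence on $l\ge2$ symbols with no alternating two-symbol subsequence of length $B$ consists of at most $c_B\,l\log l$ constant stretches. The labels of level $\eta$ therefore form at most $cN_\eta\log(1/\delta)$ constant stretches.

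Consider a stretch on which the labels of both levels $\eta$ and $2\eta$ are constant. There the numbers $\beta_j^\eta-\beta_j^{2\eta}$ are the means of one function $\Phi_1'-\Phi_2'$ over consecutive steps. By (SA) they form boundedly many monotone runs, and they are of size $O(\eta)$. Thus the sequence $\beta^\eta-\beta^{2\eta}$ has total variation at most $c\eta N_\eta\log(1/\delta)$.

The same argument bounds the variation of $\beta^1$ by $cN_1\log(1/\delta)$. The variation of $\beta-\beta^{\eta_*}$ is at most $c\delta N\le c$. Since $n'<k$, summation over $\eta$ gives (4.11).

*Step 8: proof of (c).* Let $\mathcal M_j$ be the largest average of the numbers $|\beta_l-\beta_{l-1}|$ over an interval of indices containing $j$. Fix $\eta$, and let $j$ be neither among the first two nor among the last two indices of its piece. We claim that

$$b_j\le c\,\mathcal M_j+c\eta.\tag{4.12}$$

Along the curve $\Gamma(\cdot,\vartheta)$ through the point of $j$, the function $q-\Phi'$ is a constant multiple of $q^+-q^-$. On the piece it has constant sign and monotone absolute value. Its integral over each subinterval is $O(\eta\delta)$, by (4.8) and $|t-\Phi|\le c\eta\delta$. Integrate over the step adjacent to $s_j$ on which the absolute value is at least its value at $s_j$. This gives $|\sigma_j-\Phi'(s_j)|\le c\eta$. With (4.10) we obtain

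$$b_j\le c\delta\Lambda+c\eta,\qquad\Lambda=\max_{[s_{j-1},s_{j+1}]}|\Phi''|.$$

By symmetry, assume that $|\Phi''|$ is nondecreasing on the piece. Let $i<i'$ be the next two indices of the piece after $j$. The means of $\Phi'$ over $[s_j,s_i]$ and $[s_i,s_{i'}]$ differ by the integral of $\Phi''$ against the tent function on $[s_j,s_{i'}]$ with peak value one at $s_i$. In absolute value this integral is at least

$$\Lambda(s_{i'}-s_{j+1})/2\ge\Lambda\delta(i'-j)/4.$$

By (4.10), both means lie within $c\eta$ of convex combinations of $\beta_j,\dots,\beta_{i'-1}$. So they differ by at most $(i'-j)\mathcal M_j+c\eta$. This proves (4.12).

A finite family of intervals has a subfamily with the same union and overlap at most two. Hence $\mathcal M_j>\eta$ holds for at most $2V_\beta/\eta$ indices. By (4.12) there is a constant $c_3$ with

$$\#\{j\mid b_j>c_3\eta\}\le4N_\eta+2V_\beta/\eta.$$

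The $b_j$ are bounded, and those below $c_3\eta_*$ have bounded sum. Therefore

$$\sum_jb_j\le c+c\sum_\eta(\eta N_\eta+V_\beta)\le c\,\delta^{-n'/k}\log^2(1/\delta).$$

With (4.1) this proves (c). ∎

Letting the step size tend to zero recovers the derivative formula of [8] almost everywhere.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $d\le k$. On every segment in $P_0$, for almost every $s$, all solution tuples have predicted slope $\varphi'(s)$. At almost every $p\in\operatorname{int}P_0$ the function $\tau$ is differentiable, and every solution tuple satisfies*

$$\nabla_a\tau(p)=-\mu,\qquad\nabla_r\tau(p)=-t\mu.$$

*Proof.* Let $e_\delta(s)$ be the maximum of $|(\varphi(s+\delta)-\varphi(s))/\delta-\sigma|$ over the solution tuples at $s$. This function is upper semicontinuous. Apply the theorem to the grids $s_0+j\delta$ and integrate over $s_0\in[0,\delta]$. This gives $\int_0^{1-\delta}e_\delta\to0$, and Fatou's lemma yields the first assertion. The second follows from the theorems of Rademacher and Fubini, using segments parallel to the axes. ∎

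The theorem also has a local form whose hypotheses, like those in [8], concern a single reference solution.

**Corollary 4.3.** *Let Assumptions 1 and 2 hold. Let $(t^0,x^0)$ be a regular strict local minimal solution of* SP$(p^0)$*, where $p^0=(a^0,r^0)$ and $r^0\notin-K$. Suppose all its multipliers have defect at most $d$. Then for every sufficiently small $\varrho>0$ there is a compact neighborhood $P_0$ of $p^0$ on which Theorem 4.1 applies to the problem restricted to $\|x-x^0\|\le\varrho$. The added constraint is inactive at the minimal solutions.*

*Proof.* For small $\varrho$, the point $(t^0,x^0)$ is the only minimal solution of the restricted problem at $p^0$. Otherwise there are feasible points $(t^l,x^l)\ne(t^0,x^0)$ with $t^l\le t^0$ and $x^l\to x^0$. The $t^l$ are bounded below, and by strict local minimality they accumulate at some $t^*<t^0$. Then $(t,x^0)$ is feasible for all $t\in[t^*,t^0]$, which contradicts local minimality.

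Intersecting $S$ with the ball preserves both assumptions. By Lemma 2.1, as $p\to p^0$ the solution tuples accumulate only at tuples belonging to $(t^0,x^0)$. So the added constraint is inactive and does not affect regularity, multipliers, or defects. Lemma 3.2 bounds the nearby defects by $d$. ∎

*Remark 4.4.* The hypotheses of [8, Theorem 4.2] imply those of Corollary 4.3 with $K=\{0\}$, $k=2$, and $d=0$. For $d=0$ the corollary retains the order $O(\delta)$ in the mean without condition (ii) of that theorem. Differentiability at every parameter cannot be retained. Indeed, if $f$ is the identity, $K=\{0\}$, and $\Omega=S$ is a convex polygon, then every defect is zero, but the vertices produce kinks of $\tau$.

## 5. Parameter control

Fix $r$ and a direction $v$ linearly independent of $r$. For a desired distance $\alpha>0$, the step size rule [8, (5.3)], with the gradient replaced by $-\mu_j$, reads

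$$s_0=0,\qquad s_{j+1}=s_j+\frac{\alpha}{\|v-(\mu_j^\top v)r\|}.\tag{5.1}$$

Here $\mu_j$ belongs to any solution tuple at $(a^0+s_jv,r)$. We stop at the last $s_N\le1$.

The generated points are $y_j=a^0+s_jv+t_jr$, and they lie on the boundary of $f(\Omega)+K$. They equal $f(x_j)$ whenever the cone constraint has zero slack, which is always the case for $K=\{0\}$.

**Theorem 5.1.** *Let the assumptions of Theorem 4.1 hold for the segment $P_0=\{(a^0+sv,r)\mid s\in[0,1]\}$. As $\alpha\to0$, the number $N$ is of order $1/\alpha$. The mean relative deviation*

$$\frac1N\sum_{j=0}^{N-1}\left|\frac{\|y_{j+1}-y_j\|}{\alpha}-1\right|$$

*is $O(\alpha^{(k-d)/(k+d)})$ if $d<k$ and tends to zero if $d=k$. If $k\ge3$ and $n'=\min\{n,d+1\}<k$, it is also $O(\alpha^{1-n'/k}\log^2(1/\alpha))$. These statements are uniform over the choices of minimal solutions and multipliers.*

*Proof.* The denominators $\|v+\sigma_jr\|$ in (5.1) lie between two positive constants. Hence the steps lie in $[\delta,M\delta]$, with $\delta$ proportional to $\alpha$ and $M$ fixed. Since $y_{j+1}-y_j=(s_{j+1}-s_j)(v+\beta_jr)$, we have

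$$\left|\frac{\|y_{j+1}-y_j\|}{\alpha}-1\right|=\left|\frac{\|v+\beta_jr\|}{\|v+\sigma_jr\|}-1\right|\le c|\beta_j-\sigma_j|.$$

The mean is therefore at most $c\delta V$, and Theorem 4.1 applies. ∎

## 6. Test problems

The examples share one biobjective model. Let $d\ge1$, and let $\psi(s,z)$ be a $C^k$ function on $\mathbb R\times\mathbb R^d$ with $|\partial_s\psi|\le\frac12$. Assume that for each $s\in[0,1]$ it has a zero $z\in[0,1]^d$. For $x=(x_1,x_2,z)\in S=[-2,2]^{d+2}$ put

$$f(x)=\begin{pmatrix}x_2+x_1\\x_2-x_1\end{pmatrix},\qquad g(x)=\begin{pmatrix}x_2-\psi(x_1,z)\\x_2+\psi(x_1,z)\end{pmatrix},\qquad C=\mathbb R^2_+.$$

Take $K=\mathbb R^2_+$ or $K=\{0\}$, and let $r=(1,1)$ and $a(s)=(s,-s)$.

Feasibility implies $t\ge|x_1-s|+|\psi(x_1,z)|$. Thus $\varphi=0$ on $[0,1]$, and all $\beta_j$ vanish. The minimal solutions are given by $t=x_2=0$, $x_1=s$, and $\psi(s,z)=0$. At these points $\nabla F^\top\lambda=0$ becomes

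$$\mu_1+\mu_2=\nu_1+\nu_2,\qquad\mu_2-\mu_1=(\nu_1-\nu_2)\partial_s\psi,\qquad\zeta=(0,0,(\nu_1-\nu_2)\nabla_z\psi),$$

with $\nu\ge0$. If $\mu^\top r=0$, then $\lambda=0$, so all minimal solutions are regular.

If $\mu^\top r=1$, the predicted slope $\sigma=\mu_2-\mu_1$ lies in $[-\frac12,\frac12]$. Both components of $\mu$ are then positive, and by (3.1) the defect is at most $\dim\ker\nabla f=d$. At a zero of $\psi$ with $\nabla_z\psi=0$, every $\sigma$ with $|\sigma|\le|\partial_s\psi|$ occurs.

*Test problem 1: the exponent $1/3$.* Let $k=2$ and $d=1$. For $M\in\mathbb N$ put

$$A_M(z)=z-\frac{\sin(2\pi M^2z)}{2\pi M^2},\qquad\psi_M(s,z)=M^{-2}\sin\big(2\pi(Ms-A_M(z))\big).$$

The $C^2$ norms of the $\psi_M$ are bounded uniformly in $M$, and each $\psi_M(s,\cdot)$ has a zero in $[0,1]$. At $s=j/M^3$ and $z=(j\bmod M^2)/M^2$ we have

$$\psi_M=0,\qquad\partial_z\psi_M=0,\qquad\partial_s\psi_M=2\pi/M.$$

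Let $H$ be smooth, supported in $(\frac12,1)$, and equal to one on $[0.6,0.9]$. With $M_l=2^{l^2}$ define

$$\psi(s,z)=c_0\sum_{l\ge1}8^{-l}H(2^ls)\,\psi_{M_l}(s,z).$$

The terms have disjoint supports in $s$ and $C^2$ norms $O(2^{-l})$. Hence $\psi$ is admissible for small $c_0>0$.

On the equidistant grid with $\delta=M_l^{-3}$, at least $c\,2^{-l}M_l^3$ points admit the slope $2\pi c_08^{-l}/M_l$. For these choices,

$$\delta V\ge c\,16^{-l}/M_l=\delta^{1/3+o(1)}\qquad(l\to\infty).$$

So the exponent $1/3$ cannot be increased, even for one fixed problem with polyhedral cones.

*Test problem 2: the threshold $d=k$ and the exponent $1-n/k$.* We follow Whitney's idea [16]. Let $0<\varrho\le2^{-d}$ and $\varrho<2^{-k}$, and choose $b\in(0,\frac12)$ with $\varrho<b^k$. Place disjoint closed cubes $Q_0,\dots,Q_{2^d-1}$ of side $b$ in $(0,1)^d$. Repeating this pattern inside each cube defines generations of cubes and a Cantor set.

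Put $c_*=(1-\varrho)/(2^d-1)$, so that $c_*\ge\varrho$. Let $A_0$ be smooth, compactly supported in $(0,1)^d$, and equal to $c_*i$ near $Q_i$. Let $A_l$ be the sum of the copies of $A_0$ transported to the cubes of generation $l$. Since $\|A_l\|_{C^k}\le cb^{-kl}$, the function $A=\sum_{l\ge0}\varrho^lA_l$ is of class $C^k$.

The gradient of $A$ vanishes on the Cantor set. Its values there are all the numbers

$$c_*\sum_{l\ge0}i_l\varrho^l,\qquad i_l\in\{0,\dots,2^d-1\}.$$

They lie in $[0,1]$ and include $0$ and $1$. Hence $\psi(s,z)=(s-A(z))/2$ is admissible.

The $2^{dM}$ values with $i_l=0$ for $l\ge M$ have mutual distances at least $c_*\varrho^{M-1}\ge\varrho^M=:\delta$. Complete them to a grid with steps in $[\delta,2\delta]$. Choosing $\sigma_j=\frac12$ at these values gives

$$\delta V\ge\tfrac12\,\delta^{\,1-d\log2/\log(1/\varrho)}.\tag{6.1}$$

If $d\le k$, the exponent in (6.1) tends to $1-d/k$ as $\varrho\uparrow2^{-k}$. No general estimate can therefore have an exponent larger than $1-d/k$. In particular, there is no power rate for $d=k$.

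The bound (6.1) also holds for the problem in $n=d$ variables with $f(z)=(A(z),-A(z))$, $\Omega=S=[0,1]^n$, and $K=\mathbb R^2_+$, on the same segment. Here again $\varphi=0$, and all solutions are regular. At a critical point of $A$ every $\mu\ge0$ with $\mu_1+\mu_2=1$ gives a multiplier. Thus the exponent $1-n/k$ in Theorem 4.1(c) is best possible.

If $d>k$, take $\varrho=2^{-d}$. Then every $s\in[0,1]$ is a critical value of $A$. The slope $\sigma=\frac12$ occurs at every parameter although $\varphi'=0$, so the conclusion of Corollary 4.2 on segments fails. If a solver alternates between $\sigma=0$ and $\sigma=\frac12$, rule (5.1) produces the alternating distances $\alpha$ and $2\alpha/\sqrt5$, however small $\alpha$ is.

*Test problem 3: polynomial functions on a general convex set.* Take $\psi$ from either example with $k=2$. Choose $M$ such that $\pm\psi(x_1,z)+M\|(x_1,z)\|^2$ are convex on $[-2,2]^{d+1}$. Replace $x_2$ by the variable $\tilde x_2=x_2+M\|(x_1,z)\|^2$, and replace $g$ and $S$ by the compact convex set

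$$\tilde S=\{(x_1,\tilde x_2,z)\mid(x_1,z)\in[-2,2]^{d+1},\ |\psi(x_1,z)|+M\|(x_1,z)\|^2\le\tilde x_2\le M'\},$$

with $M'$ large. The objectives become quadratic polynomials.

By Slater's condition, the normal cones of $\tilde S$ are generated by the gradients of the active smooth inequalities. Hence regularity and the vectors $\mu$ are unchanged. The defect is still at most $d$ by (3.1), and the lower bounds for $k=2$ persist. So for general convex sets, higher smoothness of the functions does not improve the estimates. In particular, the semialgebraic hypothesis for $k\ge3$ cannot simply be omitted.

## 7. Outlook

For $C^2$ data and arbitrary closed convex cones, which is the setting of [8], Theorem 4.1 and section 6 determine the best exponent for every defect. For $k\ge3$ they determine the convergence threshold $d\le k$ and the best exponent in terms of $n$.

We have not determined the best exponent in terms of $d$ alone when $k\ge3$ and $1\le d<k$. For grids with comparable steps it lies between $\max\{(k-d)/(k+d),\,1-(d+1)/k\}$ and $1-d/k$. Inexact solutions and segments on which the constraint qualification fails are also not covered.

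## References

[1] W. Alt, *Parametric optimization with applications to optimal control and sequential quadratic programming*, Bayreuth. Math. Schr., 35 (1991), pp. 1–37.

[2] L. Barbet, M. Dambrine, A. Daniilidis, and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math., 212 (2016), pp. 757–790.

[3] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279–283.

[4] M. Benko and R. T. Rockafellar, *Primal-dual stability in local optimality*, arXiv:2401.00601, 2024.

[5] J. Bolte, E. Pauwels, and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503, 2026.

[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

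[8] G. Eichfelder, *An adaptive scalarization method in multiobjective optimization*, SIAM J. Optim., 19 (2009), pp. 1694–1718.

[9] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Program. Study, 19 (1982), pp. 101–119.

[10] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684, 2026.

[11] L. Jiang, C. Huang, and L. Chen, *SURF: Steering the scalarization weight to uniformly traverse the Pareto front*, arXiv:2605.20619, 2026.

[12] A. Pascoletti and P. Serafini, *Scalarizing vector optimization problems*, J. Optim. Theory Appl., 42 (1984), pp. 499–524.

[13] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

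[14] R. T. Rockafellar, *Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality*, Math. Program., 198 (2023), pp. 159–194.

[15] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, Cambridge, 1995.

[16] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[17] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[18] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
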